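# Jackknife Consistency for Two-Scale Distributional Nearest Neighbors without the Hoeffding Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the main result of Juergens (2024). That result says that three jackknife estimators are ratio-consistent for the variance of the Two-Scale Distributional Nearest Neighbor (TDNN) estimator when the subsampling scales and the number of deleted observations are $o(n)$. Existing proofs expand the jackknife in the Hoeffding decomposition and bound the resulting combinatorial sums. We replace both steps by one inequality, obtained by swapping a single observation. The original statement omits a tail condition and is false without one, as we show by example. We prove it under a Lindeberg condition that is also necessary, so the proof covers every case in which the original statement is true.

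## 1 Introduction

Demirkaya et al. (2024) introduced the TDNN estimator, with subsampling scales $s_1<s_2$, and proved jackknife consistency for $s_2=o(n^{1/3})$. The main result of Juergens (2024, Theorems 4.2–4.4) extends this to $s_2=o(n)$. It covers the pseudo-infinitesimal jackknife, the ordinary jackknife, and the delete-$d$ jackknife with $d=o(n)$. The theorems on treatment effects and uniform inference announced in that draft are placeholders, and we do not address them.

The draft's proof follows Peng, Mentch, and Stefanski (2021). It expands each deleted-sample estimate into Hoeffding components of all orders and bounds the binomial sums that result. It also needs mixed moments of overlapping nearest neighbor kernels and an imported bound on the first projection. Its delete-$d$ estimate (D.82) uses a product inequality that requires $s_2d<n$. Juergens (2025), the closest work to ours, develops the same approach for generalized U-statistics, assuming $s_2d=o(n)$ and an additional moment condition. Juergens (2026) applies those results.

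Our proof splits the estimator into a sample mean and a remainder, and never expands the remainder. Let $v_t$ be the variance of the remainder on $t$ observations. When one observation is swapped for another, the change in the remainder is itself a centered U-statistic in the other observations. This gives

$$v_t-v_{t+1}\le 8(q/t)^3(v_q-v_{q+1})\qquad\text{for } s_2\le q\le t. \tag{1.1}$$

Summing over $n-d\le t<n$ shows that the remainder does not affect the delete-$d$ jackknife. Summing over $t\ge n$ shows that it does not affect the true variance. The required bounds on the TDNN kernel come from the triangle inequality. All three estimators are handled at once, and the only rate condition is $s_2=o(n-d)$.

One correction to the statement is unavoidable. Equation (D.75) of Juergens (2024) applies a law of large numbers to a triangular array, and the stated assumptions do not imply it. Juergens (2025) adds a sufficient condition for this step. We give a counterexample to the original statement and identify the necessary and sufficient condition. It holds automatically when the errors are independent of the features.

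Several ingredients are borrowed:

- Analyzing the delete-$d$ jackknife through a linear part and a mean-square remainder is due to Shao and Wu (1989).
- The orthogonality of increments of a U-statistic is the reverse martingale property of Hoeffding (1961), which Sen (1977) used for the jackknife. Averaging over disjoint blocks is from Hoeffding (1963).
- Perturbing one observation is familiar from Efron and Stein (1981) and from stability bounds for subsampled estimators, such as Chen, Syrgkanis, and Austern (2022).
- The nearest neighbor weight (3.3) and its second moment appear in Demirkaya et al. (2024).

To our knowledge, the argument through (1.1), a proof for the full range of $d$, and the exact tail condition are new.

Sections 2 and 3 describe the model and the estimator, and Section 4 states the results. Appendices A, B and C.1 contain the consistency proof. Appendix C.2 shows that the tail condition cannot be weakened.

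### 1.1 Notation

Write $[n]=\{1,\dots,n\}$. For a finite set $A\subset\mathbb N$, let $L_s(A)$ be the family of its $s$-element subsets, and let $D_A=(Z_i)_{i\in A}$. The symbol $\operatorname{avg}$ denotes an arithmetic mean, and $\bar f(A)=\operatorname{avg}_{i\in A}f(Z_i)$. We use $|\cdot|$ for cardinality and Euclidean length, and $\|W\|=(\mathbb EW^2)^{1/2}$ for a random variable $W$. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the data distribution, the point of interest $x$, and the constant $\mathfrak c$ below. The point $x$ is fixed and mostly suppressed.

## 2 Setup

**Assumption 1** (Nonparametric Regression DGP).
*The observations $Z_i=(X_i,Y_i)$, $i\in\mathbb N$, are i.i.d. copies of $Z=(X,Y)$, and the sample is $D_{[n]}$. The vector $X\in\mathbb R^k$ has a density, and*

$$Y=\mu(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X]=0,\qquad \mathbb EY^2<\infty. \tag{2.1}$$

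**Assumption 2** (Technical Assumptions).
*The point $x$ lies in the support of $X$, the function $\mu$ is bounded on a ball $\mathcal B$ centered at $x$, and*

$$0<\underline\sigma^2\le \operatorname{Var}(\varepsilon\mid X)\le\overline\sigma^2<\infty. \tag{2.2}$$

Both hold in the setting of Juergens (2024). There $Y$ has a second moment, $\mu$ is smooth near $x$, and the error variance is positive and continuous on a compact support.

## 3 Two-Scale Distributional Nearest Neighbor Estimator

For $|\ell|=s$, let $h_s(D_\ell)$ be the response of the observation in $D_\ell$ whose feature vector is nearest to $x$. Ties have probability zero. The one-scale estimator (Steele, 2009) and the TDNN estimator (Demirkaya et al., 2024) are

$$\tilde\mu_s(D_A)=\operatorname*{avg}_{\ell\in L_s(A)}h_s(D_\ell),\qquad \widehat\mu(D_A)=w_1\tilde\mu_{s_1}(D_A)+w_2\tilde\mu_{s_2}(D_A), \tag{3.1}$$

where the scales $1\le s_1<s_2$ may depend on $n$, and

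$$w_1=\frac{1}{1-(s_1/s_2)^{-2/k}}<0,\qquad w_2=1+|w_1|. \tag{3.2}$$

**Assumption 3** (Bounded Ratio of Scales).
*For some fixed $\mathfrak c\in(0,1/2)$ and all $n$, we have $\mathfrak c\le s_1/s_2\le1-\mathfrak c$.*

Under this assumption $w_1$ and $w_2$ are bounded. Let $F$ be the distribution function of $|X-x|$. It is continuous, so $T=F(|X-x|)$ is uniform on $[0,1]$. Define

$$K_s=s(1-T)^{s-1},\qquad\text{so that}\qquad \mathbb EK_s=1,\qquad \|K_s\|^2=\frac{s^2}{2s-1}. \tag{3.3}$$

By Lemma B.1, $K_s$ is the density of the nearest of $s$ observations with respect to the law of $Z$. The next condition therefore concerns the tail of that observation's response.

**Assumption 4** (Lindeberg Condition).
*There is a sequence $M_n=o\big(\sqrt{n/s_2}\big)$ such that*

$$\mathbb E\big[K_{s_1}Y^2\,\mathbb 1(|Y|>M_n)\big]\to0. \tag{3.4}$$

**Remark 1** (Sufficient Conditions).
Let $s_2=o(n)$, and suppose that the conditional laws of $\varepsilon^2$ given $X=u$, $u\in\mathcal B$, are uniformly integrable. Then Lemma B.1 gives (3.4) for every $M_n\to\infty$. Assumption 4 thus holds, with no moment beyond the second, if $\varepsilon$ is independent of $X$ or if $\varepsilon=\sigma(X)e$ with $e$ independent of $X$. It also holds if some conditional moment of $|\varepsilon|$ of order above two is bounded near $x$.

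## 4 Variance Estimation for the TDNN Estimator

### 4.1 Jackknife Variance Estimators

The target is $\omega^2=\operatorname{Var}(\widehat\mu(D_{[n]}))$. For $1\le d\le n-s_2$, the delete-$d$ jackknife is

$$\widehat\omega^2_{JKD}=\frac{n-d}{d}\operatorname*{avg}_{A\in L_{n-d}([n])}\big(\widehat\mu(D_A)-\widehat\mu(D_{[n]})\big)^2. \tag{4.1}$$

The ordinary jackknife $\widehat\omega^2_{JK}$ is the case $d=1$. Let $e_i$ be the average of $\widehat\mu(D_\ell)$ over those $\ell\in L_{s_2}([n])$ that contain $i$. The pseudo-infinitesimal jackknife is

$$\widehat\omega^2_{PI}=\frac{s_2^2}{n^2}\sum_{i=1}^n\big(e_i-\widehat\mu(D_{[n]})\big)^2. \tag{4.2}$$

The following three results correspond to Theorems 4.2–4.4 of Juergens (2024).

**Theorem 4.1** (Consistency of the Pseudo-Infinitesimal Jackknife).
*Under Assumptions 1–4, if $s_2=o(n)$, then $\widehat\omega^2_{PI}/\omega^2\to_p1$.*

**Theorem 4.2** (Consistency of the Jackknife).
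*Under Assumptions 1–4, if $s_2=o(n)$, then $\widehat\omega^2_{JK}/\omega^2\to_p1$.*

**Theorem 4.3** (Consistency of the Delete-$d$ Jackknife).
*Under Assumptions 1–4, if $s_2=o(n-d)$, then $\widehat\omega^2_{JKD}/\omega^2\to_p1$. In particular, this holds if $s_2=o(n)$ and $d=o(n)$.*

### 4.2 Necessity of the Lindeberg Condition

Assumption 4 excludes only cases in which the conclusion fails.

**Theorem 4.4** (Necessity).
*Let Assumptions 1–3 hold and let $s_2=o(n-d)$. If any one of the three ratios above tends to one in probability, then Assumption 4 holds.*

Such failures occur under the hypotheses of Juergens (2024). In the next example the density, the regression function and the error variance are all constant.

**Theorem 4.5** (Counterexample without a Tail Condition).
*Let $X$ be uniform on $[-1,1]$, let $x=0$ and let $\mu\equiv0$. Given $X=u\ne0$, let $\varepsilon$ take each of the values $\pm e^{1/(2|u|)}$ with probability $\frac12e^{-1/|u|}$, and be zero otherwise, so that $\operatorname{Var}(\varepsilon\mid X)=1$. Let $s_1=\lceil n^\beta\rceil$ with $\beta\in(0,1)$, $s_2=2s_1$ and $d=o(n)$. Then all three ratios tend to zero in probability.*

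## 5 Conclusion

For $s_2=o(n-d)$, the jackknife for the TDNN estimator is asymptotically a sample variance divided by $n$. The swapping inequality (1.1) proves this using second moments only. Consistency is then a law of large numbers, which holds exactly under Assumption 4. The range of $d$ includes half-sampling, $d=\lfloor n/2\rfloor$.

## A The TDNN Estimator as a U-Statistic

Let $h$ be a symmetric, square-integrable kernel of order $s$, with U-statistic $U(A)=\operatorname{avg}_{\ell\in L_s(A)}h(D_\ell)$. A uniformly chosen subset of a uniformly chosen subset is again uniform, so

$$U(A)=\operatorname*{avg}_{S\in L_q(A)}U(S)\qquad\text{for } s\le q\le|A|. \tag{A.1}$$

Applied to $\tilde\mu_{s_1}$ with $q=s_2$, this shows that the TDNN estimator is a U-statistic of order $s_2$ with kernel $h(D_\ell)=\widehat\mu(D_\ell)$.

For a general kernel, define the influence function $\psi$ and the remainder $R$ by

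$$\psi(z)=s\big(\mathbb E[h(D_{[s]})\mid Z_1=z]-\mathbb Eh\big),\qquad U(A)=\mathbb Eh+\bar\psi(A)+R(A). \tag{A.2}$$

Then $R$ is the U-statistic with kernel $r(D_\ell)=h(D_\ell)-\mathbb Eh-\bar\psi(\ell)$. By construction, $\mathbb E[r(D_\ell)\mid Z_i]=0$ for every $i$, whether or not $i\in\ell$. Hence

$$\mathbb E[R(A)\mid Z_i]=0\qquad\text{and}\qquad \|\psi\|^2/s+\|r\|^2=\operatorname{Var}(h)\le\|h\|^2. \tag{A.3}$$

Finally, put $m=n-d$, and for any statistic $G$ indexed by sets define

$$J(G)=\Big(\frac md\operatorname*{avg}_{A\in L_m([n])}\big(G(A)-G([n])\big)^2\Big)^{1/2}. \tag{A.4}$$

For each realization of the data, $J$ is a seminorm that vanishes on constants. For the TDNN kernel, $J(U)=\widehat\omega_{JKD}$.

## B Useful Results

The first three lemmas are standard. The fourth contains the main argument.

**Lemma B.1** (Law of the Nearest Neighbor).
*Let $Z_{(1)}$ be the observation in $D_{[s]}$ nearest to $x$, and let $p=\mathbb P(X\in\mathcal B)>0$. For measurable $\phi\ge0$,*

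$$\mathbb E\phi(Z_{(1)})=\mathbb E[K_s\phi(Z)]\le\sup_{u\in\mathcal B}\mathbb E[\phi(Z)\mid X=u]+\mathbb E\phi(Z)/p. \tag{B.1}$$

*Proof of Lemma B.1.* Given $Z_i$, observation $i$ is nearest with probability $(1-T_i)^{s-1}$. Summing over $i$ gives the equality. For the inequality, use $\mathbb EK_s=1$ to bound the contribution of $\{X\in\mathcal B\}$. Elsewhere $T\ge p$, so $K_s\le s(1-p)^{s-1}\le1/p$. ■

**Lemma B.2** (Jackknife of a Sample Mean).
*For every $d$,*

$$(n-1)J(\bar f)^2=\frac1n\sum_{i=1}^nf(Z_i)^2-\bar f([n])^2. \tag{B.2}$$

*In particular, $\|J(\bar f)\|=\|f\|/\sqrt n$ if $\mathbb Ef=0$.*

*Proof of Lemma B.2.* Let $a_i=f(Z_i)-\bar f([n])$. Since $\sum_{i\ne j}a_ia_j=-\sum_ia_i^2$,

$$\operatorname*{avg}_{A\in L_m([n])}\Big(\sum_{i\in A}a_i\Big)^2=\Big(\frac mn-\frac{m(m-1)}{n(n-1)}\Big)\sum_ia_i^2=\frac{md}{n(n-1)}\sum_ia_i^2.$$

The left side equals $md\,J(\bar f)^2$. ■

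**Lemma B.3** (Disjoint Blocks - Hoeffding (1963)).
*A U-statistic on $b$ observations with a centered kernel $g$ of order $a\le b$ has second moment at most $(2a/b)\|g\|^2$.*

*Proof of Lemma B.3.* The mean of $g$ over $\lfloor b/a\rfloor\ge b/(2a)$ disjoint blocks of size $a$ has second moment $\|g\|^2/\lfloor b/a\rfloor$, by independence. The U-statistic is the average of these means over all choices of blocks. Apply the triangle inequality. ■

**Lemma B.4** (Remainder Bound).
*For any kernel of order $s\ge2$ and any $2s\le m<n$,*

$$\|R([n])\|^2\le\frac{128s^2}{n^2}\|r\|^2\qquad\text{and}\qquad\|J(R)\|^2\le\frac{128s^2}{mn}\|r\|^2. \tag{B.3}$$

*Proof of Lemma B.4.* The kernel is fixed throughout. For $t\ge s$, put $v_t=\|R([t])\|^2$ and $\delta_t=v_t-v_{t+1}$.

*Deleting observations.* By symmetry, $\mathbb E[R(A)R(B)]$ is the same for all $A\subset B$ of a given size. By (A.1), the common value is $\|R(B)\|^2$. Thus

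$$\|R(A)-R(B)\|^2=v_{|A|}-v_{|B|}\qquad\text{for } A\subset B. \tag{B.4}$$

In particular, $\delta_t\ge0$ and $\|J(R)\|^2=\frac md(v_m-v_n)$.

*Swapping one observation.* For $N\subset\{3,4,\dots\}$ with $|N|=t-1$, let

$$\Delta(N)=R(\{1\}\cup N)-R(\{2\}\cup N).$$

A swap and a deletion have comparable size:

$$\delta_t\le\|\Delta(N)\|^2\le4\delta_t. \tag{B.5}$$

Indeed, let $B=\{1,2\}\cup N$. Both terms of $\Delta(N)$ are at distance $\sqrt{\delta_t}$ from $R(B)$, which gives the upper bound. For the lower bound, (A.1) writes $R(B\setminus\{2\})-R(B)$ as the average over $i\in B$ of $R(B\setminus\{2\})-R(B\setminus\{i\})$. Each of these differences has norm $\|\Delta(N)\|$ or zero.

Now let $s\le q\le t$, and use (A.1) to write both terms of $\Delta(N)$ as averages over $q$-element subsets. Subsets contained in $N$ cancel. The others make up a fraction $q/t$, so

$$\Delta(N)=\frac qt\operatorname*{avg}_{S\in L_{q-1}(N)}\Delta(S). \tag{B.6}$$

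Conditionally on $(Z_1,Z_2)$, this average is a U-statistic of order $q-1$ on $t-1$ observations. Its kernel is centered, because by (A.3)

$$\mathbb E[\Delta(S)\mid Z_1,Z_2]=\mathbb E[R(\{1\}\cup S)\mid Z_1]-\mathbb E[R(\{2\}\cup S)\mid Z_2]=0.$$

Apply Lemma B.3 conditionally, take expectations, and use (B.5) at both $t$ and $q$. This proves (1.1):

$$\delta_t\le\Big(\frac qt\Big)^2\cdot\frac{2(q-1)}{t-1}\cdot4\delta_q\le8\Big(\frac qt\Big)^3\delta_q. \tag{B.7}$$

*Summing.* The $s$ numbers $\delta_s,\dots,\delta_{2s-1}$ sum to at most $v_s=\|r\|^2$. Hence $\delta_q\le\|r\|^2/s$ for some $q$ with $s\le q<2s$. With this $q$, for every $t\ge m\ge2s$,

$$\delta_t\le\frac{64s^2\|r\|^2}{t^3}\le\frac{128s^2\|r\|^2}{m}\Big(\frac1t-\frac1{t+1}\Big).$$

Summing over $m\le t<n$ gives $v_m-v_n\le128s^2\|r\|^2d/(m^2n)$, which is the second claim. Since $v_t\to0$ by Lemma B.3, summing over all $t\ge m$ gives $v_m\le128s^2\|r\|^2/m^2$. This holds for every $m\ge2s$, which gives the first claim. ■

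**Remark 2** (Other Kernels and the Constant).
Neither of the following observations is used below.

First, put $\zeta^1=\|\psi\|^2/s^2$ and $\zeta^s=\operatorname{Var}(h)$. After division by $\|\psi\|^2/n$, both bounds in (B.3) are at most $128\frac sm\big(\frac{\zeta^s}{s\zeta^1}-1\big)$. Up to the constant, this is the Hájek dominance quantity of Juergens (2025) with $m$ in place of $n$. The lemma therefore also controls the remainder for general complete U-statistics, without the restriction $sd=o(n)$.

Second, the constant can be improved by importing the variance formula of Hoeffding (1948). It reads $v_t=\sum_{j=2}^sc_j\binom sj/\binom tj$, with $c_j\ge0$ and $\sum_jc_j=\|r\|^2$. The union bound gives $1-\binom mj/\binom nj\le jd/n$, and $j\binom sj/\binom mj\le j(s/m)^j\le2(s/m)^2$. Together these yield (B.3) with $2$ in place of $128$.

## C Proofs for Results in Section 4

From now on, $s=s_2$, the kernel $h$ is the TDNN kernel, and $\tau=\|\psi\|$.

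### C.1 Variance Estimator Consistency Theorems

*Proof of Theorems 4.1 and 4.2.* Theorem 4.2 is the case $d=1$ of Theorem 4.3, proved next. Separating the subsamples that contain $i$ from the others gives $\widehat\mu(D_{[n]})=\frac sne_i+\frac{n-s}n\widehat\mu(D_{[n]\setminus\{i\}})$. Therefore

$$\widehat\omega^2_{PI}=\frac{(n-s)^2}{n(n-1)}\,\widehat\omega^2_{JK}. \tag{C.1}$$

The factor tends to one, so Theorem 4.1 follows. ■

*Proof of Theorem 4.3.*

*Step 1: the sizes of $h$ and $\psi$.* By the triangle inequality, $\|h\|\le|w_1|\|h_{s_1}\|+w_2\|h_{s_2}\|$. Since $K_{s_2}\le K_{s_1}/\mathfrak c$, Lemma B.1 gives

$$\|h\|^2\lesssim\mathbb E[K_{s_1}Y^2]\lesssim1. \tag{C.2}$$

In $\tilde\mu_{s_j}(D_{[s]})$, a fraction $s_j/s$ of the subsamples contain observation 1. Given $Z_1$, it is nearest in each of them with probability $(1-T_1)^{s_j-1}$. The contributions of the other responses depend on $Z_1$ only through $X_1$. Hence, for some function $b$,

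$$\psi(Z)=K\varepsilon+b(X),\qquad\text{where } K=w_1K_{s_1}+w_2K_{s_2}. \tag{C.3}$$

The two terms of $\psi$ are orthogonal, so $\tau^2\ge\underline\sigma^2\|K\|^2$. By (3.3), $\|K_{s_1}\|\le\|K_{s_2}\|$, and thus

$$\|K\|\ge(1+|w_1|)\|K_{s_2}\|-|w_1|\|K_{s_1}\|\ge\|K_{s_2}\|\ge\sqrt{s/2}.$$

Together with (A.3) and (C.2), this shows

$$s\lesssim\tau^2\lesssim s\qquad\text{and}\qquad\|r\|\lesssim1. \tag{C.4}$$

*Step 2: removing the remainder.* By (C.4) and $s=o(m)$, both bounds in Lemma B.4 are $o(\tau^2/n)$. We have $\omega=\|\bar\psi([n])+R([n])\|$ and $|\widehat\omega_{JKD}-J(\bar\psi)|\le J(R)$. Therefore

$$\omega=(1+o(1))\frac{\tau}{\sqrt n}\qquad\text{and}\qquad\big\|\widehat\omega_{JKD}-J(\bar\psi)\big\|=o\Big(\frac\tau{\sqrt n}\Big). \tag{C.5}$$

Assumption 4 has not been used so far.

*Step 3: the law of large numbers.* Split each response as $Y\mathbb 1(|Y|\le M_n)+Y\mathbb 1(|Y|>M_n)$. The kernel is linear in the responses, so this splits $\psi=\psi_1+\psi_2$ into two centered parts. By (A.2), $|\psi_1|\lesssim sM_n$. Both (A.3) and the first inequality in (C.2) hold for any square-integrable response, so

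$$\|\psi_2\|^2\lesssim s\,\mathbb E\big[K_{s_1}Y^2\mathbb 1(|Y|>M_n)\big]=o(\tau^2).$$

Hence $\|\psi_1\|/\tau\to1$, and by Lemma B.2, $\|J(\bar\psi)-J(\bar\psi_1)\|\le\|J(\bar\psi_2)\|=o(\tau/\sqrt n)$.

Now take $f=\psi_1$ in (B.2). The first term on the right has mean $(1+o(1))\tau^2$, and its variance is at most

$$\frac{\mathbb E\psi_1^4}{n}\lesssim\frac{s^2M_n^2}{n}\,\tau^2=o(s\tau^2)=o(\tau^4).$$

The subtracted term is nonnegative with mean $\|\psi_1\|^2/n=o(\tau^2)$. By the inequalities of Chebyshev and Markov, $\sqrt n\,J(\bar\psi_1)/\tau\to_p1$. With (C.5), this gives $\widehat\omega_{JKD}/\omega\to_p1$. ■

### C.2 Necessity of the Lindeberg Condition

*Proof of Theorem 4.4.* By (C.1), it suffices to treat $\widehat\omega_{JKD}$, which includes the case $d=1$. We will use the elementary bound

$$(y+z)^2\,\mathbb 1(|y+z|>2c)\le4y^2\,\mathbb 1(|y|>c)+4z^2\,\mathbb 1(|z|>c). \tag{C.6}$$

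*Step 1: a Lindeberg condition for $K\varepsilon$.* The link between a weak law for squares and Lindeberg's condition goes back to Raikov (1938). We prove the direction we need. Put $\xi_i=\psi(Z_i)^2/(n\tau^2)$ and $V=\sum_{i\le n}\xi_i$. By (B.2) and (C.5), consistency implies $V\to_p1$. Since $\mathbb EV=1$, bounded convergence gives $\mathbb E[V\mathbb 1(V>1+\eta)]\to0$ for every $\eta>0$. By independence,

$$n\,\mathbb E[\xi_1\mathbb 1(\xi_1>2\eta)]\;\mathbb P(V-\xi_1\ge1-\eta)\le\mathbb E[V\mathbb 1(V>1+\eta)].$$

The probability tends to one because $\mathbb E\xi_1=1/n$. With (C.4), it follows that $\mathbb E[\psi^2\mathbb 1(|\psi|>\eta\sqrt{ns})]=o(s)$ for every $\eta>0$.

By (C.3), $K\varepsilon=\psi-\mathbb E[\psi\mid X]$. Truncating $\psi$ at $\eta\sqrt{ns}$ thus writes $K\varepsilon$ as a variable bounded by $2\eta\sqrt{ns}$ plus one with second moment $o(s)$. Since $\eta$ is arbitrary, (C.6) gives

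$$\mathbb E\big[K^2\varepsilon^2\,\mathbb 1(|K\varepsilon|>\eta\sqrt{ns})\big]=o(s)\qquad\text{for every }\eta>0. \tag{C.7}$$

*Step 2: $K$ is rarely small.* Fix $\alpha\in(0,1)$ and put $\rho=s_1/s_2$. Under the probability measure $K_{s_1}d\mathbb P$, the variable $W=(1-T)^{s_1}$ is uniform on $[0,1]$. Moreover,

$$K=K_{s_1}\,g(W),\qquad g(u)=w_1+w_2\rho^{-1}u^{1/\rho-1},\qquad K_{s_1}\ge\mathfrak csW.$$

If $W\ge\alpha$ and $|K|<\gamma s$, then $|g(W)|<\gamma/(\mathfrak c\alpha)$. Since $g'\ge\mathfrak c\alpha^{1/\mathfrak c}$ on $[\alpha,1]$, this confines $W$ to an interval of length at most $2\gamma/(\mathfrak c^2\alpha^{1+1/\mathfrak c})$. We can therefore choose $\gamma>0$, independent of $n$, such that

$$\mathbb E[K_{s_1}\mathbb 1(|K|<\gamma s)]\le2\alpha.$$

*Step 3: conclusion.* Where $|K|\ge\gamma s$, we have $K_{s_1}\le s\le K^2/(\gamma^2s)$. Hence

$$\mathbb E\big[K_{s_1}\varepsilon^2\mathbb 1(|\varepsilon|>\eta\sqrt{n/s})\big]\le2\alpha\overline\sigma^2+\frac1{\gamma^2s}\mathbb E\big[K^2\varepsilon^2\mathbb 1(|K\varepsilon|>\gamma\eta\sqrt{ns})\big].$$

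By (C.7), and because $\alpha$ is arbitrary, the left side tends to zero for every $\eta>0$. The same holds with $\mu(X)$ in place of $\varepsilon$, by Lemma B.1 and $n/s\to\infty$. By (C.6), it then holds with $Y$ in place of $\varepsilon$. Taking $M_n=\eta_n\sqrt{n/s}$ with $\eta_n\to0$ slowly enough gives Assumption 4. ■

*Proof of Theorem 4.5.* Assumptions 1–3 hold, so (C.4) and (C.5) apply. Here $T=|X|$, and $\psi=K\varepsilon$ because $\mu\equiv0$. Let $t_n=1/(2\log n)$. The probability that some $i\le n$ has both $T_i\le t_n$ and $\varepsilon_i\ne0$ is at most $ne^{-1/t_n}=1/n$. Outside this event, every nonzero $\varepsilon_i$ has $T_i>t_n$ and hence $|\varepsilon_i|\le n$, so

$$\max_{i\le n}|\psi(Z_i)|\lesssim s\,n\,e^{-(s_1-1)t_n}\to0.$$

By (B.2), $\sqrt n\,J(\bar\psi)\to_p0$, while $\tau^2\gtrsim s$. Equation (C.5) now gives $\widehat\omega_{JKD}/\omega\to_p0$. The case $d=1$ and (C.1) give the other two claims. ■
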